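\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lhat}{\widehat L}
\newcommand{\Fhat}{\widehat F}
\newcommand{\av}{\operatorname{av}}
\newcommand{\viol}{\operatorname{viol}}

\title{The Oracle Complexity of Concave Optimization\\ with Learnable Dominance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic dominance constraint asks that a random outcome beat a benchmark for every utility in a class. The solver light-SD of Dai et al.\ learns the most violated utility from a new minibatch at each step, and needs $O(\eps^{-4})$ evaluations of the outcome to reach accuracy $\eps$. We determine the optimal dimension-free cost for bounded, Lipschitz, concave problems, when maximization over utilities is not charged. Suppose that, at each \emph{single} decision, the utility class has metric entropy at most $V\gamma^{-p}$ at scale $\gamma$. Then the worst-case number of evaluations is $\Theta(V\eps^{-2-p})$, for every fixed $p>0$. For VC-type classes our algorithm needs $\widetilde O(V\eps^{-2})$ evaluations, which is what the plug-in test spends on one decision, up to logarithms. It tracks the expected utilities along a binary tree of iterates and uses no online learner. The lower bound holds for all randomized algorithms. It also shows that $\eps^{-4}$ is optimal if one assumes only the $N^{-1/2}$ estimation rate used in the analysis of light-SD. Distinct samples obey a different law: if only the upward bias of a minibatch of size $N$ is bounded, by $\sqrt{V/N}$ with $V\ge1$, the worst-case sample complexity is $\Theta(V\eps^{-2}\log^3(1/\eps))$.
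\end{abstract}

\section{Introduction}\label{sec:intro}

A risk-averse decision maker can seldom name a utility function. Stochastic dominance constraints \citep{dr03} remove the need to do so: the outcome must be preferred to a benchmark by every utility in a prescribed class. Different classes give second- and higher-order dominance, multivariate dominance \citep{dr09}, and general integral orders \citep{muller97}. The price is a continuum of expectation constraints, none of which can be evaluated exactly.

Classical methods fix a set of scenarios and solve a large deterministic program \citep{dr03,luedtke08,hu12}. In search of a simple and efficient method for general dominance constraints, \citet{dai23} proposed to treat the inner problem as a learning problem. Their solver, light-SD, fits the most violated utility on a minibatch and takes a gradient step against it. Their theorem is stated for second-order dominance, but its proof asks very little of the utility class: at each fixed decision, the expected utilities must be uniformly estimable. The resulting cost is a product, $\eps^{-2}$ steps times $\eps^{-2}$ scenarios per step. The same product appears in the later method of \citet{cen24}. This leaves a basic question:
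\begin{center}
\emph{If dominance can be {\bf checked} at any one decision, how much more does it cost to {\bf optimize} under it?}
\end{center}

The standard tools do not answer it. Sample average approximation can need a sample that grows with the dimension even for one convex loss \citep{feldman16,cly23}. Primal-dual methods \citep{njls09} need an online learner for the utilities. A statistically learnable class may have none, and an empirical maximization routine does not in general give an efficient one \citep{hk16}.

We answer the question for bounded, Lipschitz, concave problems, with bounds that do not depend on the dimension. Cost is the number of evaluations of the outcome and its gradient. Let $H(\gamma)$ bound the metric entropy of the utilities at a single decision. The cover may change completely from one decision to another.
\begin{itemize}
\item {\bf An algorithm.} The \emph{Tree Stochastic Dominance Solver (tree-SD)} uses $O(V\eps^{-2-p})$ evaluations when $H(\gamma)=V\gamma^{-p}$, and $\widetilde O(V\eps^{-2})$ when $H(\gamma)=V\log(e/\gamma)$ (Theorem~\ref{thm:upper}). In the second case the average batch per step falls from $V\eps^{-2}$ to $\widetilde O(V)$.
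\item {\bf A matching lower bound.} Whenever $H(8\eps)$ exceeds a constant multiple of $\log(1/\eps)$, every algorithm needs $\Omega(H(8\eps)\eps^{-2})$ evaluations on some instance (Theorem~\ref{thm:lower}). The exponent $2+p$ is therefore exact. The worst-case cost of optimizing is set by the entropy at scale $\eps$. It is not a function of the cost of checking, which is $O(V\eps^{-2})$ for all $p<2$.
\item {\bf Samples versus evaluations.} If scenarios can be revisited, logarithmically many minibatches suffice. This needs only a bound on the upward bias of the minibatch objective. For bias $\sqrt{V/N}$ we find the worst-case sample complexity up to a constant factor, including an unavoidable $\log^3(1/\eps)$ (Theorem~\ref{thm:samples}).
\end{itemize}
The results rely on concavity, so they do not cover first-order dominance. The lower bounds are worst-case statements in dimension growing with $1/\eps$, and a particular utility class can be easier.

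Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:method} describes the solver and states the results, and Section~\ref{sec:related} relates them to earlier work. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Optimization with Dominance Constraints}

Let $z\in\Omega\subset\RR^d$ be a decision and $\xi$ a random scenario. The outcome $g(z,\xi)\in\RR^m$ has coordinates concave in $z$. We regard the benchmark $Y\in\RR^m$ as part of the scenario. Given a concave objective $f$ and a class $\Ucal$ of nondecreasing concave utilities, the problem is
\begin{equation}\label{eq:sd}
\max_{z\in\Omega} f(z)\quad\text{s.t.}\quad
\viol(z):=\sup_{u\in\Ucal}\EE\big[u(Y)-u(g(z,\xi))\big]\le0 .
\end{equation}
Several constraints are handled by taking the union of their classes. Here are some examples with bounded outcomes, together with their entropy $H$ in the sense of Assumption~\ref{as:entropy} below.
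\begin{itemize}
\item {\bf Dominance of order $k\ge2$.} Take $u(x)=-(\eta-x)_+^{k-1}$, with $\eta$ in a bounded interval. Then $H(\gamma)=O(\log(e/\gamma))$.
\item {\bf Multivariate dominance.} The utilities $-(\eta-c^\top x)_+$, with $c$ in the simplex, give $H(\gamma)=O(m\log(e/\gamma))$. All bounded, $1$-Lipschitz, nondecreasing concave utilities give $H(\gamma)=O_m(\gamma^{-m/2})$ \citep{bronshtein76}.
\item {\bf Dominance within subgroups.} Multiply the second-order integrand by $\mathbf 1\{\xi\in A\}$, where $A$ ranges over a class of VC dimension $V$. Then $H(\gamma)=O(V\log(e/\gamma))$ \citep{haussler95}. Such classes, halfspaces for instance, need not be online learnable.
\end{itemize}

\subsection{Primal-Dual Formulation}\label{sec:pd}

We work with the problem
\begin{equation}\label{eq:main}
F^*=\min_{z\in\Omega}F(z),\qquad F(z)=\sup_{u\in\Ucal}L_u(z),\qquad L_u(z)=\EE\,\ell_u(z,\xi),
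\end{equation}
where $\Ucal$ is now any index set. An \emph{$\eps$-solution} is a random $\hat z\in\Omega$ with $\EE F(\hat z)\le F^*+\eps$. The choice $\ell_u=u(Y)-u(g(z,\xi))$ gives $F=\viol$. Subtracting $f(z)$ from it gives, up to sign, the Lagrangian surrogate of \citet{dai23}. Corollary~\ref{cor:constrained} returns to \eqref{eq:sd} itself.

Conversely, every bounded instance of \eqref{eq:main} is a system of ordinary second-order constraints. Suppose $X\in[x_0,x_1]$ and $Y\in\{x_0,x_1\}$. Bounding $x\mapsto(\eta-x)_+$ by its chord shows that
\[
\sup_{\eta\in\RR}\big\{\EE(\eta-X)_+-\EE(\eta-Y)_+\big\}=(\EE Y-\EE X)_+ .
\]
So if $-\ell_u\in[x_0,x_1]$, the largest violation in the system $-\ell_u(z,\xi)\succeq_2Y$, $u\in\Ucal$, is $(F(z)+\EE Y)_+$.

Norms are Euclidean, and we rescale $z$ and $\ell$ so that the constants below equal one. We assume throughout that expectations and $F$ are finite and that suprema and selections are measurable.

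\begin{assumption}[Convexity]\label{as:convex}
The set $\Omega$ is compact and convex, with diameter at most $1$. Each $\ell_u(\cdot,\xi)$ is convex and has a subgradient $\nabla\ell_u(z,\xi)$ of norm at most $1$ at every $z\in\Omega$.
\end{assumption}

\begin{assumption}[Entropy at one decision]\label{as:entropy}
We have $|\ell_u|\le1$, and a known nonincreasing $H:(0,1]\to[1,\infty)$ has the following property. For every $z$, $\gamma$ and $\xi_1,\dots,\xi_N$, the set $\{(\ell_u(z,\xi_i))_{i\le N}:u\in\Ucal\}$ is covered by at most $e^{H(\gamma)}$ balls of radius $\gamma$ in the norm $(\frac1N\sum_ix_i^2)^{1/2}$.
\end{assumption}

\paragraph{Oracle model.} There is a pool of independent scenarios $\xi_1,\xi_2,\dots$. An \emph{evaluation} names a point $z\in\Omega$ and an index $i$. It returns $\ell_u(z,\xi_i)$ and $\nabla\ell_u(z,\xi_i)$ for all $u$ at once. In \eqref{eq:sd} this is one call to a simulator that returns $Y$, $g(z,\xi_i)$ and its supergradients. Indices may be repeated, and scenarios are not otherwise visible. All other computation, including maximization over $u$, is free.

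\section{Tree Stochastic Dominance Solver}\label{sec:method}

\subsection{Stochastic Approximation}

Once a nearly worst utility is known, one scenario gives a good enough gradient. The large batch of light-SD is needed only to find that utility, which it does by estimating the function $u\mapsto L_u(z_t)$ from scratch. Estimating the \emph{change} in this function between two nearby decisions is much cheaper. For a universal constant $C_0$, put
\begin{equation}\label{eq:batch}
N(\rho,\alpha)=1+\Big\lfloor \frac{C_0}{\alpha^2}\Big(\int_{\alpha/C_0}^{\rho}\sqrt{H(\gamma)}\,d\gamma\Big)^2\Big\rfloor ,
\end{equation}
where the integral is zero if $\rho\le\alpha/C_0$. Write $\widehat\EE_N$ for the average over $N$ fresh scenarios.

\begin{lemma}\label{lem:inc}
Let Assumptions~\ref{as:convex} and~\ref{as:entropy} hold, and let $z,z'\in\Omega$. If $N\ge N(\|z-z'\|,\alpha)$, then
\[
\EE\sup_{u}\big|(\widehat\EE_N-\EE)[\ell_u(z,\xi)-\ell_u(z',\xi)]\big|\le\alpha .
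\]
If $N\ge N(1,\alpha)$, then also $\EE\sup_u|(\widehat\EE_N-\EE)\ell_u(z,\xi)|\le\alpha$.
\end{lemma}

\subsection{Dual Tracking}

It is tempting to add up estimates of consecutive changes. For a fixed $u$, their errors would largely cancel. But we need a bound uniform in $u$, and since the cover changes with $z$, Assumption~\ref{as:entropy} does not provide such cancellation. We therefore keep every chain of estimates short.

For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $\pi(t)=t-2^{j(t)}$. We call $(\pi(t),t)$ a \emph{link of level} $j(t)$. The chain $t,\pi(t),\pi(\pi(t)),\dots,0$ uses each level at most once. The estimate at step $t$ is
\begin{equation}\label{eq:track}
\Lhat_t(u)=\Lhat_{\pi(t)}(u)+\widehat\EE_{N_t}\big[\ell_u(z_t,\xi)-\ell_u(z_{\pi(t)},\xi)\big],
\qquad N_t=N\big(\|z_t-z_{\pi(t)}\|,\alpha_{j(t)}\big).
\end{equation}

\begin{algorithm}[ht]
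\caption{Tree Stochastic Dominance Solver (tree-SD)}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Let $T=2^J\in[2\eps^{-2},4\eps^{-2})$. Choose $z_0\in\Omega$ and $\alpha_0,\dots,\alpha_{J-1}>0$ with $\sum_j\alpha_j\le\eps/16$.
\STATE Set $\Lhat_0(u)=\widehat\EE_{N_0}\ell_u(z_0,\xi)$, where $N_0=N(1,\eps/32)$.
\FOR{$t=0,\dots,T-1$}
\STATE If $t\ge1$, form $\Lhat_t$ by \eqref{eq:track}.
\STATE Find $u_t$ with $\Lhat_t(u_t)\ge\sup_u\Lhat_t(u)-\eps/16$.
\STATE Draw one fresh $\xi$, and let $z_{t+1}$ be the projection of $z_t-\frac\eps2\nabla\ell_{u_t}(z_t,\xi)$ onto $\Omega$.
\ENDFOR
\STATE Return $\hat z=\frac1T\sum_{t<T}z_t$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tree} evaluates each scenario at most twice and never builds a cover of $\Ucal$. Line 5 is an empirical maximization, with signed weights, over the at most $J+1$ batches on the current chain. In \eqref{eq:sd}, the benchmark cancels from the differences, so it is needed only in the first batch.

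The cost of a link depends on its length. A link of level $j$ spans $2^j$ steps and could have length of order $\eps2^j$. The key fact is that on a convex problem it has root mean square length $O(\eps2^{j/2})$, on average over the level, as it would for a random walk.

\begin{lemma}[Quadratic variation]\label{lem:qv}
Under Assumptions~\ref{as:convex} and~\ref{as:entropy}, the iterates of Algorithm~\ref{alg:tree} satisfy, for every $j<J$,
\[
\sum_{1\le t<T:\ j(t)=j}\EE\|z_t-z_{\pi(t)}\|^2\le37 .
\]
\end{lemma}

\subsection{Theoretical Analysis}

Below, $c$, $C$ and $\eps_0$ denote positive universal constants, and $\eps\le1/2$.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:convex} and~\ref{as:entropy}, Algorithm~\ref{alg:tree} returns an $\eps$-solution. Its expected number of evaluations is bounded as follows.
\begin{itemize}
\item[(a)] For any $H$, with $\alpha_j=\eps/(16J)$, it is $O\big(H\big(c\eps/\log(1/\eps)\big)\,\eps^{-2}\log^3(1/\eps)\big)$.
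\item[(b)] For $H(\gamma)=V\gamma^{-p}$, where $V\ge1$ and $p>0$, with $\alpha_j=\eps/(32(j+1)^2)$, it is $O_p(V\eps^{-2-p})$.
\end{itemize}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eps\le\eps_0$ and $h\ge C\log(1/\eps)$. There is a family of instances of \eqref{eq:main}, in dimension polynomial in $h/\eps$, with finite $\Ucal$, and differing only in the law of $\xi$, such that:
\begin{itemize}
\item[(i)] Assumption~\ref{as:convex} holds and $0\le\ell_u\le8\eps$;
\item[(ii)] at each $z$ there are at most $e^h$ distinct functions $\ell_u(z,\cdot)$;
\item[(iii)] every randomized algorithm that returns an $\eps$-solution on all instances of the family makes at least $c\,h\,\eps^{-2}$ evaluations in expectation on one of them.
\end{itemize}
\end{theorem}

By (i) and (ii), $O(h)$ evaluations estimate $F$ to accuracy $\eps$ at any one decision. Optimizing thus costs as much as $\eps^{-2}$ such checks. The construction hides a path in a tree of depth about $\eps^{-2}$. Each evaluation eliminates about half of the $e^{\Theta(h)}$ candidates for the next node, and convex pieces at deeper nodes stay invisible until that node is found. By Section~\ref{sec:pd}, these instances are systems of (exponentially many) ordinary second-order dominance constraints.

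\begin{corollary}\label{cor:exact}
Consider the minimax expected number of evaluations for an $\eps$-solution, over instances of all dimensions that satisfy Assumption~\ref{as:convex}.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:entropy} with $H(\gamma)=V\gamma^{-p}$, $V\ge1$ and $p>0$, it is $\Theta_p(V\eps^{-2-p})$ for $\eps\le\eps_0(p)$.
\item[(b)] If one assumes instead that $\EE\sup_u|(\widehat\EE_N-\EE)\ell_u(z,\xi)|\le N^{-1/2}$ for all $z$ and $N$, it is $\Theta(\eps^{-4})$ for $\eps\le\eps_0$.
\end{itemize}
\end{corollary}

Up to a constant, the hypothesis in (b) is the statistical input to the proof of \citet{dai23}. So their rate cannot be improved, by any algorithm, from that input alone. Table~\ref{tab:cost} collects the bounds.

\begin{table}[t]
\centering
\caption{\em Number of evaluations, up to constants depending on $p$. Here $\Lambda=\log(1/\eps)$. The light-SD column is the guarantee from using the plug-in batch at every step. The first lower bound needs $V$ above a universal constant.}\label{tab:cost}
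\begin{tabular}{lcccc}
\toprule
$H(\gamma)$ & Plug-in check of one decision & light-SD & tree-SD & Lower bound\\
\midrule
$V\log(e/\gamma)$ & $V\eps^{-2}$ & $V\eps^{-4}$ & $V\eps^{-2}\Lambda^4$ & $V\eps^{-2}\Lambda$\\
$V\gamma^{-p}$, $0<p<2$ & $V\eps^{-2}$ & $V\eps^{-4}$ & $V\eps^{-2-p}$ & $V\eps^{-2-p}$\\
$V\gamma^{-p}$, $p>2$ & $V\eps^{-p}$ & $V\eps^{-2-p}$ & $V\eps^{-2-p}$ & $V\eps^{-2-p}$\\
\bottomrule
\end{tabular}
\end{table}

The guarantee transfers to the constrained problem with no penalty weight and no Slater condition.

\begin{corollary}\label{cor:constrained}
Let \eqref{eq:sd} be feasible, with optimal value $f^*$. Suppose $f$ is known and has supergradients of norm at most $1$, and $\ell_u=u(Y)-u(g(z,\xi))$ satisfies Assumptions~\ref{as:convex} and~\ref{as:entropy}. With probability $1-\delta$, one can find $\hat z$ with $f(\hat z)\ge f^*-\eps$ and $\viol(\hat z)\le\eps$. The expected number of evaluations obeys the bounds of Theorem~\ref{thm:upper}, multiplied by $\operatorname{polylog}(1/(\eps\delta))$.
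\end{corollary}

\paragraph{Samples versus evaluations.} When scenarios are historical data, the scarce resource is the number of distinct scenarios. Let $\Fhat_N(z)=\sup_u\widehat\EE_N\ell_u(z,\xi)$ be the minibatch objective, and let
\[
b_N=\sup_{z\in\Omega}\big\{\EE\Fhat_N(z)-F(z)\big\}
\]
be its bias. A bound on $b_N$ is weaker than uniform estimation, since individual constraints may be badly underestimated. Take independent copies $\Fhat^1,\dots,\Fhat^K$ of $\Fhat_N$ and any $z_0\in\Omega$, and compute
\begin{equation}\label{eq:prox}
z_t\approx\operatorname*{argmin}_{z\in\Omega}\ \Fhat^t(z)+\lambda_t\|z-z_{t-1}\|^2,\qquad\lambda_t=2^{t-3}\eps,\qquad t=1,\dots,K .
\end{equation}

\begin{theorem}[Sample complexity]\label{thm:samples}
Let Assumption~\ref{as:convex} hold, and put $K=\lceil\log_2(8\eps^{-2})\rceil$ and $\zeta=\eps/(16K)$.
\begin{itemize}
\item[(a)] Suppose $N\ge128\eps^{-2}$ and $b_N\le\zeta$, and each $z_t$ is a $\zeta$-solution of its subproblem \eqref{eq:prox}. Then $z_K$ is an $\eps$-solution.
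\item[(b)] Let $V\ge1$ and $\eps\le\eps_0$. Over instances of all dimensions with $b_N\le\sqrt{V/N}$ for every $N$, the minimax sample size for an $\eps$-solution is $\Theta(V\eps^{-2}\log^3(1/\eps))$. The lower bound holds even if the algorithm knows $\ell$ and sees its scenarios in full.
\end{itemize}
\end{theorem}

Solving the subproblems with tree-SD economizes on both resources at once.

\begin{corollary}\label{cor:both}
Under Assumptions~\ref{as:convex} and~\ref{as:entropy} with $H(\gamma)=V\gamma^{-p}$, $V\ge1$ and $p>0$, one algorithm finds an $\eps$-solution from $\widetilde O_p(V\eps^{-\max\{2,p\}})$ scenarios and $\widetilde O_p(V\eps^{-2-p})$ expected evaluations.
\end{corollary}

By Corollary~\ref{cor:exact}, any algorithm with so few scenarios must, in the worst case, evaluate each of them $\widetilde\Omega_p(\eps^{-\min\{2,p\}})$ times on average. For a single convex Lipschitz loss, by contrast, one pass of stochastic gradient descent is minimax optimal in both samples and evaluations.

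\section{Related Work}\label{sec:related}

\textbf{Minibatch surrogates.} The closest works are \citet{dai23} and \citet{cen24}, whose guarantees use about $\eps^{-4}$ evaluations. \citet{levy20} and \citet{hu21} reduce the cost of biased minibatch gradients by multilevel Monte Carlo over batch sizes. This relies on gradients at consecutive batch sizes being close, which is not guaranteed when the maximizing utility can jump.

\textbf{Primal-dual and finite-max methods.} Suppose $\Ucal$ has a small cover in the supremum norm, valid for all decisions at once. Then saddle-point mirror descent \citep{njls09} can be run with a weight on each element of the cover. In particular, the exponent $2$ for scalar dominance also follows from that method. Theorem~\ref{thm:upper} needs no common cover and no enumeration. For maxima of finitely many losses with one component per query, see \citet{cjjs21} and \citet{gladin26}. Our oracle returns all components, so the obstacle in Theorem~\ref{thm:lower} is noise rather than the cost of scanning.

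\textbf{Variance reduction across scales.} Estimating differences on nested scales goes back at least to \citet{heinrich01}. Nested and tree-structured gradient estimators appear in \citet{zhou18} and \citet{asi21}. \citet{cjjs24} maintain matrix-vector products from reference points at several scales, with a bound on the movement of the iterates. Estimator \eqref{eq:track} applies these ideas to an empirical process indexed by utilities, and Lemma~\ref{lem:qv} supplies the movement bound that makes it optimal. Its proof uses earlier iterates as comparators, as in \citet{sz13}.

\textbf{Lower bounds and recursive regularization.} A maximum of affine pieces with decreasing offsets is the classical hard function of \citet{ny83} and \citet{nem94}. Slowing a chain down with noise is familiar from \citet{arjevani23}. Our construction branches the chain into a tree while keeping the entropy at every point small. Iteration \eqref{eq:prox} is a form of recursive regularization \citep{az18,fkt20}. \citet{bgm23} use that scheme, with an analysis through expected iterates, to get an $O(\log^{3/2}(n)/\sqrt n)$ gap for convex-concave problems that are Euclidean Lipschitz in both variables. Theorem~\ref{thm:samples} replaces the assumptions on the dual variable by a bias bound, and shows that this power of the logarithm is then necessary.

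\section{Conclusion}

For concave problems whose dominance constraints are learnable at each decision, the worst-case number of evaluations is governed by the entropy at scale $\eps$ times $\eps^{-2}$. For polynomial entropy this is exact up to constants. Relearning the utility at every step, as light-SD does, is optimal when $p>2$, and tracking it saves a polynomial factor when $p<2$. We have not addressed the cost of the maximization over utilities, which depends on the class. For VC-type classes, a factor $\log^3(1/\eps)$ remains between our upper and lower bounds on evaluations.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2018)]{az18} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem[Arjevani et~al.(2023)]{arjevani23} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
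\bibitem[Asi et~al.(2021)]{asi21} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem[Bassily et~al.(2023)]{bgm23} R.~Bassily, C.~Guzm\'an, and M.~Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. \emph{COLT}, 2023.
\bibitem[Bronshtein(1976)]{bronshtein76} E.~Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.
\bibitem[Carmon et~al.(2023)]{cly23} D.~Carmon, R.~Livni, and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
\bibitem[Carmon et~al.(2021)]{cjjs21} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. \emph{COLT}, 2021.
\bibitem[Carmon et~al.(2024)]{cjjs24} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. \emph{SODA}, 2024.
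\bibitem[Cen et~al.(2024)]{cen24} S.~Cen, J.~Mei, H.~Dai, D.~Schuurmans, Y.~Chi, and B.~Dai. Beyond expectations: Learning with stochastic dominance made practical. arXiv:2402.02698, 2024.
\bibitem[Dai et~al.(2023)]{dai23} H.~Dai, Y.~Xue, N.~He, B.~Wang, N.~Li, D.~Schuurmans, and B.~Dai. Learning to optimize with stochastic dominance constraints. \emph{AISTATS}, 2023. arXiv:2211.07767.
\bibitem[Dentcheva and Ruszczy\'nski(2003)]{dr03} D.~Dentcheva and A.~Ruszczy\'nski. Optimization with stochastic dominance constraints. \emph{SIAM J. Optim.}, 14, 2003.
\bibitem[Dentcheva and Ruszczy\'nski(2009)]{dr09} D.~Dentcheva and A.~Ruszczy\'nski. Optimization with multivariate stochastic dominance constraints. \emph{Math. Program.}, 117, 2009.
\bibitem[Feldman(2016)]{feldman16} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem[Feldman et~al.(2020)]{fkt20} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.
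\bibitem[Gladin et~al.(2026)]{gladin26} E.~Gladin, A.~Popova, and G.~Babinskii. Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872, 2026.
\bibitem[Haussler(1995)]{haussler95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 69, 1995.
\bibitem[Hazan and Koren(2016)]{hk16} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem[Heinrich(2001)]{heinrich01} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, 2001.
\bibitem[Hu et~al.(2012)]{hu12} J.~Hu, T.~Homem-de-Mello, and S.~Mehrotra. Sample average approximation of stochastic dominance constrained programs. \emph{Math. Program.}, 133, 2012.
\bibitem[Hu et~al.(2021)]{hu21} Y.~Hu, X.~Chen, and N.~He. On the bias-variance-cost tradeoff of stochastic optimization. \emph{NeurIPS}, 2021.
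\bibitem[Levy et~al.(2020)]{levy20} D.~Levy, Y.~Carmon, J.~Duchi, and A.~Sidford. Large-scale methods for distributionally robust optimization. \emph{NeurIPS}, 2020.
\bibitem[Luedtke(2008)]{luedtke08} J.~Luedtke. New formulations for optimization under stochastic dominance constraints. \emph{SIAM J. Optim.}, 19, 2008.
\bibitem[M\"uller(1997)]{muller97} A.~M\"uller. Stochastic orders generated by integrals: A unified study. \emph{Adv. Appl. Probab.}, 29, 1997.
\bibitem[Nemirovski(1994)]{nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem[Nemirovski et~al.(2009)]{njls09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.
\bibitem[Nemirovski and Yudin(1983)]{ny83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
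\bibitem[Shamir and Zhang(2013)]{sz13} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem[Srebro et~al.(2010)]{sst10} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem[Zhou et~al.(2018)]{zhou18} D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix

\section{Details of Proofs}\label{app:proofs}

Auxiliary symbols are local to each subsection.

\subsection{Proof for Lemma~\ref{lem:inc}}

We use symmetrization together with the truncated form of Dudley's entropy bound \citep[see][]{sst10}, which give the following. Let $\mathcal G$ be a class of functions bounded in absolute value by $\rho$. Suppose that on every sample it has empirical $L_2$ covers of radius $\gamma$ and size at most $e^{h(\gamma)}$, where $h\ge1$ is nonincreasing. Then, for a universal $C_1\ge1$ and every $0<\beta\le\rho$,
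\[
\EE\sup_{\phi\in\mathcal G}|(\widehat\EE_N-\EE)\phi|\le C_1\Big(\beta+\frac1{\sqrt N}\int_\beta^\rho\sqrt{h(\gamma)}\,d\gamma\Big).
\]
The differences $\ell_u(z,\cdot)-\ell_u(z',\cdot)$ are bounded by $\rho=\|z-z'\|$, and we may assume $\rho>0$. Subtracting the centers of a cover at $z'$ from those of a cover at $z$ shows that $h(\gamma)=2H(\gamma/2)$ is admissible. Take $C_0=32C_1^2$ and $\beta=\min\{\rho,2\alpha/C_0\}$. The first term is at most $\alpha/2$. If $I$ is the integral in \eqref{eq:batch}, the second term is at most $2\sqrt2\,C_1I/\sqrt N\le\alpha/2$. The statement for one decision follows in the same way, with $\rho=1$. \qed

\subsection{Proof for Lemma~\ref{lem:qv} and Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Tracking error.} The endpoints and batch size of a link are fixed before its scenarios are drawn. So Lemma~\ref{lem:inc} applies conditionally on the past, and a link of level $j$ has expected uniform error at most $\alpha_j$. The true differences telescope along the chain from $t$ to $0$, which uses each level at most once. Hence
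\begin{equation}\label{eq:err}
\EE\sup_u|\Lhat_t(u)-L_u(z_t)|\le\frac\eps{32}+\sum_j\alpha_j\le\frac{3\eps}{32}.
\end{equation}
By the choice of $u_t$, it follows that $\EE[F(z_t)-L_{u_t}(z_t)]\le2\cdot\frac{3\eps}{32}+\frac\eps{16}=\frac\eps4$.

\paragraph{Convergence.} Let $x$ be either a fixed point of $\Omega$ or an iterate $z_r$ with $r\le t$. Projection is nonexpansive, so for the fresh scenario $\xi$ of line 6,
\[
\|z_{t+1}-x\|^2\le\|z_t-x\|^2+\eps\big(\ell_{u_t}(x,\xi)-\ell_{u_t}(z_t,\xi)\big)+\eps^2/4 .
\]
This scenario is independent of $(x,z_t,u_t)$, and $L_{u_t}(x)\le F(x)$. Therefore
\begin{equation}\label{eq:step}
\EE\|z_{t+1}-x\|^2\le\EE\|z_t-x\|^2+\eps\,\EE[F(x)-F(z_t)]+\eps^2/2 .
\end{equation}
Put $\Delta_t=\EE F(z_t)-F^*\ge0$. Taking $x$ to be a minimizer and summing gives
\begin{equation}\label{eq:regret}
\sum_{t<T}\Delta_t\le\frac1\eps+\frac{T\eps}2\le T\eps .
\end{equation}
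By convexity, $\hat z$ is an $\eps$-solution.

\paragraph{Quadratic variation.} Take $x=z_r$ in \eqref{eq:step} and sum from step $r$ onward. Since every $\Delta_k\ge0$,
\begin{equation}\label{eq:move}
\EE\|z_t-z_r\|^2\le\eps\,(t-r)\,(\Delta_r+\eps/2)\qquad(r\le t).
\end{equation}
Inequality \eqref{eq:regret} controls $\Delta_r$ only on average, so we compare both ends of a link with a whole block of earlier iterates. The links of level $j$ are $(s,s+2^j)$, where $s$ is a multiple of $2^{j+1}$. The link with $s=0$ has squared length at most $1$. For $s>0$ and $s-2^j<r\le s$, inequality \eqref{eq:move} gives
\[
\EE\|z_{s+2^j}-z_s\|^2\le2\,\EE\|z_{s+2^j}-z_r\|^2+2\,\EE\|z_s-z_r\|^2\le6\eps\,2^j(\Delta_r+\eps/2).
\]
Average over these $2^j$ values of $r$. The blocks for different $s$ are disjoint, so by \eqref{eq:regret} the total over level $j$ is at most
\[
1+6\eps\sum_{r<T}(\Delta_r+\eps/2)\le1+9T\eps^2\le37 .
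\]
This proves Lemma~\ref{lem:qv}.

\paragraph{Cost.} The algorithm makes $T+N_0+2\sum_{1\le t<T}N_t$ evaluations. Write $\rho_t=\|z_t-z_{\pi(t)}\|$.

For (a), let $\alpha=\eps/(16J)\le\eps/32$. Since $H$ is nonincreasing, $N(\rho,\alpha)\le1+C_0\rho^2\alpha^{-2}H(\alpha/C_0)$. By Lemma~\ref{lem:qv}, the expected cost is at most
\[
3T+(1+74J)\,C_0\,\alpha^{-2}H(\alpha/C_0).
\]
As $J=\Theta(\log(1/\eps))$, this is the stated bound.

For (b), let $q=\min\{p,1\}$. For $0<\beta\le\rho$ we have $\int_\beta^\rho\gamma^{-p/2}d\gamma\le2\beta^{-(p-q)/2}\rho^{1-q/2}$. Hence
\[
N(\rho,\alpha)\le1+C_pV\alpha^{-(2+p-q)}\rho^{2-q}.
\]
In particular, $N_0=O_p(V\eps^{-2-p})$. Level $j$ has $T2^{-j-1}\le2^{1-j}\eps^{-2}$ links. By H\"older's inequality and Lemma~\ref{lem:qv},
\[
\sum_{t:\,j(t)=j}\EE\rho_t^{2-q}\le37\,(2^{1-j}\eps^{-2})^{q/2}.
\]
With $\alpha_j=\eps/(32(j+1)^2)$ we obtain
\[
\sum_{1\le t<T}\EE N_t\le T+C_p'V\eps^{-2-p}\sum_{j\ge0}(j+1)^{2(2+p)}2^{-jq/2}=O_p(V\eps^{-2-p}).
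\]
This completes the proof of Theorem~\ref{thm:upper}. \qed

\subsection{Proof for Theorem~\ref{thm:lower}}

\paragraph{Parameters.} Put
\[
a=8\eps,\quad D=\Big\lfloor\frac1{8a^2}\Big\rfloor,\quad\theta=\frac a{8D},\quad W=\frac2{\theta^2},\quad\kappa=\lfloor h/3\rfloor,\quad M=8^\kappa .
\]
For small $\eps_0$ we have $D=\Theta(\eps^{-2})$ and $W=O(\eps^{-6})$. So if $C$ is large enough,
\begin{equation}\label{eq:kappa}
2^\kappa\ge8D(W+1).
\end{equation}

Consider the complete $M$-ary tree of depth $D$. It has at most $2^k$ nodes, where $k=3\kappa D+1$. Choose a prime $P\ge2k/\theta^2$ with $P=O(k/\theta^2)$. Assign to each non-root node $v$ its own polynomial of degree less than $k$ over $\mathbb F_P$. Let $e_v\in\RR^{P^2}$ be the indicator vector of its graph, scaled to unit length. Distinct polynomials agree at fewer than $k$ points, so $0\le\langle e_v,e_{v'}\rangle\le\theta^2/2$ for $v\ne v'$. The dimension $d=P^2$ is polynomial in $h/\eps$. Let $\Omega=\{z\ge0:\|z\|\le1/2\}$.

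\paragraph{The instances.} Let $\Ucal$ be the set of root-to-leaf paths $u=(u_1,\dots,u_D)$, with the root omitted. A scenario assigns a bit $\xi(v)$ to each non-root node. Define
\[
\ell_u(z,\xi)=\max_{1\le t\le D}\ \xi(u_1)\cdots\xi(u_t)\,\big(a-t\theta-\langle e_{u_t},z\rangle\big)_+ ,
\]
and let the oracle return the subgradient of least norm of this function on $\RR^d$. Property (i) is immediate. An instance is given by a hidden path $w$. The bits on $w$ equal $1$, and all other bits are independent and fair.

The point $z^*=a\sum_te_{w_t}$ lies in $\Omega$, because $\|z^*\|^2\le a^2(D+D^2\theta^2/2)\le2a^2D\le1/4$. At $z^*$, every term belonging to a node of $w$ vanishes. For $u\ne w$, all remaining terms contain the fair bit at the first node of $u$ outside $w$. Thus $F^*\le a/2$.

Call a non-root node $v$ \emph{heavy} at $z$ if $\langle e_v,z\rangle\ge\theta$. Call a node \emph{open} if it is the root, or if it is heavy and its parent is open. If $w_D$ is not open, then some $w_t$ is not heavy, and $L_w(z)\ge a-(D+1)\theta\ge3a/4$. Therefore
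\begin{equation}\label{eq:gap}
w_D\text{ is not open at }z\quad\Longrightarrow\quad F(z)-F^*\ge a/4=2\eps .
\end{equation}

\paragraph{What one evaluation reveals.} If $n$ nodes are heavy at $z\in\Omega$, then
\[
n^2\theta^2\le\Big\|\sum_{v\text{ heavy}}e_v\Big\|^2\le n+n^2\theta^2/2,
\]
so $n\le W$. Given $u$, let $u_t$ be its first node that is not heavy, or put $t=D$ if there is none. For $t'>t$,
\[
a-t'\theta-\langle e_{u_{t'}},z\rangle\le a-(t+1)\theta<a-t\theta-\langle e_{u_t},z\rangle .
\]
The strict inequality between the outer terms persists near $z$, and the product of bits is nonincreasing along the path. So near $z$, the function $\ell_u$ is the maximum of its first $t$ terms. The nodes $u_1,\dots,u_t$ are all children of open nodes.

This has two consequences. First, $\ell_u(z,\cdot)$ is determined by the node $u_t$. By \eqref{eq:kappa} there are at most $(W+1)M\le16^\kappa\le e^h$ choices for it, which proves (ii). Second, the answer to a query $(z,i)$ is determined by the bits of $\xi_i$ at the children of the nodes open at $z$. We strengthen the oracle so that it reveals all these bits.

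\paragraph{Each level takes $\kappa$ queries.} Draw $w$ uniformly and fix the internal randomness of the algorithm. Once the algorithm stops, let it query its output forever. Let $\tau_t\in\{1,2,\dots,\infty\}$ be the index of the first query at which $w_t$ is open. Here $w_0$ is the root, so $1=\tau_0\le\tau_1\le\dots\le\tau_D$. For $0\le t<D$, consider the event
\[
E_t=\{\tau_t<\infty,\ \tau_{t+1}<\tau_t+\kappa\}.
\]
Let $\PP_t$ be the law of the experiment in which only the bits at $w_1,\dots,w_t$ are forced to $1$ and all others are fair.

For fixed $w$, the event $E_t$ is a disjoint union of finite transcripts, each stopped just before query $\tau_{t+1}$ is answered. Such a transcript contains no bit at $w_{t+2},\dots,w_D$, because $w_{t+1}$ was not open at any answered query. It contains fewer than $\kappa$ bits at $w_{t+1}$, since only queries $\tau_t,\dots,\tau_{t+1}-1$ can reveal such a bit, and each reveals at most one. The probability of a transcript is the product of the probabilities of its distinct revealed bits. Only the bits at $w_{t+1}$ contribute differently under the two laws. Hence $\PP(E_t)\le2^\kappa\,\PP_t(E_t)$.

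Under $\PP_t$, given $w_1,\dots,w_t$, the node $w_{t+1}$ is uniform among $M$ children. It is also independent of the whole sequence of queries, and hence of $\tau_t$. At most $\kappa W$ nodes are heavy at one of the $\kappa$ queries starting with $\tau_t$. So $\PP_t(E_t)\le\kappa W/M$, and by \eqref{eq:kappa},
\[
\PP(E_t)\le\frac{2^\kappa\kappa W}{8^\kappa}\le\frac W{2^\kappa}\le\frac1{8D}.
\]
With probability at least $7/8$ no $E_t$ occurs, and then $\tau_D>\kappa D$. This remains true after averaging over the randomness of the algorithm.

\paragraph{Conclusion.} Let $Q$ be the number of evaluations, and suppose $\EE Q\le\kappa D/4$ on every instance. With probability at least $3/4$ we have $Q<\kappa D$, so the output is query number $Q+1\le\kappa D$. Thus, with probability at least $5/8$, the node $w_D$ is not open at the output. By \eqref{eq:gap}, the expected error is at least $5\eps/4$ for some $w$. Since $\kappa D/4=\Omega(h\eps^{-2})$, this proves (iii). \qed

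\subsection{Proof for Corollaries~\ref{cor:exact} and~\ref{cor:constrained}}

\paragraph{Corollary~\ref{cor:exact}.} The instances of Theorem~\ref{thm:lower} satisfy Assumption~\ref{as:entropy} when $h=H(8\eps)$. Indeed, one ball suffices for $\gamma\ge8\eps$, and $e^h\le e^{H(\gamma)}$ balls suffice for smaller $\gamma$. For (a), take $h=V(8\eps)^{-p}$, which exceeds $C\log(1/\eps)$ when $\eps\le\eps_0(p)$. Theorem~\ref{thm:upper}(b) gives the matching upper bound.

For (b), take $h=(8\eps)^{-2}$. By Hoeffding's maximal inequality, the expected uniform deviation at any $z$ is at most $8\eps\sqrt{(h+\log2)/(2N)}\le N^{-1/2}$. The lower bound $\Omega(\eps^{-4})$ follows. For the upper bound, form each $\Lhat_t$ from $O(\eps^{-2})$ fresh scenarios, as light-SD does. Then the error bound $3\eps/32$ of \eqref{eq:err} holds, and the convergence argument of Section~\ref{app:upper} applies unchanged. \qed

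\paragraph{Corollary~\ref{cor:constrained}.} The value $f^*$ lies in $I=[f(z_0)-1,f(z_0)+1]$. For $v\in I$, let $F_v=\max\{v-f,\viol\}$. Then $F_v/2$ is an instance of \eqref{eq:main} that satisfies both assumptions, with entropy at most $H+1$. If $v\le f^*$, then $\min F_v\le0$.

To test a level $v$, run Algorithm~\ref{alg:tree} on $F_v/2$ with accuracy $\eps/16$, independently $R$ times. By Markov's inequality, each output satisfies $F_v\le\min F_v+\eps/4$ with probability at least $1/2$. At each output, estimate $F_v$ by the median of $R$ plug-in estimates, each from $N(1,\eps/32)$ fresh scenarios. By Lemma~\ref{lem:inc}, each plug-in estimate is within $\eps/8$ with probability at least $3/4$. Accept $v$ if some median is at most $3\eps/8$.

Except with probability $2^{-R}+Re^{-R/8}$, the test has two properties. It accepts if $v\le f^*$, and if it accepts, it supplies a point with $F_v\le\eps/2$. Test the left end of $I$, and then bisect $I$ down to length $\eps/2$. With $R=O(\log(1/(\eps\delta)))$, all $O(\log(1/\eps))$ tests behave correctly with probability $1-\delta$. The left end is then always accepted, and the right end is always at least $f^*$. So the last accepted level has $v\ge f^*-\eps/2$, and its point has the required properties. \qed

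\subsection{Proof for Theorem~\ref{thm:samples}}

\paragraph{Upper bound.} Let $\Phi_t(z)=F(z)+\lambda_t\|z-z_{t-1}\|^2$ and $\mu_t=\min_\Omega\Phi_t$, for $t\le K+1$. Let $\EE_t$ denote expectation given the first $t-1$ stages. Put $\bar z_t=\EE_tz_t$ and $v_t=\EE_t\|z_t-\bar z_t\|^2$.

The point $\bar z_t$ does not depend on batch $t$. Fix $u$, and let $G$ be the average of $\nabla\ell_u(\bar z_t,\xi)$ over that batch. By convexity, $\Fhat^t(z_t)\ge\widehat\EE_N\ell_u(\bar z_t,\xi)+\langle G,z_t-\bar z_t\rangle$. Since $z_t-\bar z_t$ has mean zero and $\EE_t\|G-\EE_tG\|^2\le1/N$, the inner product has expectation at least $-\sqrt{v_t/N}$. Taking expectations and then the supremum over $u$ gives
\[
F(\bar z_t)\le\EE_t\Fhat^t(z_t)+\sqrt{v_t/N}\le\EE_t\Fhat^t(z_t)+\frac{\lambda_tv_t}2+\frac1{2\lambda_tN}.
\]
The minimizer of $\Phi_t$ does not depend on batch $t$ either. Comparing $z_t$ with it in \eqref{eq:prox} gives
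\[
\EE_t\Fhat^t(z_t)+\lambda_t\|\bar z_t-z_{t-1}\|^2+\lambda_tv_t\le\mu_t+b_N+\zeta .
\]
Adding the last two displays, we get
\[
\big(\Phi_t(\bar z_t)-\mu_t\big)+\frac{\lambda_tv_t}2\le2\zeta+\frac1{2\lambda_tN}.
\]
Both terms on the left are nonnegative. Using $\bar z_t$ as a candidate in $\mu_{t+1}$,
\[
\EE_t\mu_{t+1}\le F(\bar z_t)+2\lambda_tv_t\le\mu_t+8\zeta+\frac2{\lambda_tN}.
\]
Finally, $\mu_1\le F^*+\lambda_1$, and $F(z_K)\le\mu_{K+1}+1/(4\lambda_{K+1})$ because $F$ is $1$-Lipschitz. Therefore
\[
\EE F(z_K)-F^*\le\frac\eps4+8K\zeta+\frac{16}{\eps N}+\frac1{2^K\eps}\le\frac\eps4+\frac\eps2+\frac\eps8+\frac\eps8=\eps .
\]
This proves (a). Taking $N=\lceil V/\zeta^2\rceil$ uses $KN=O(VK^3\eps^{-2})$ scenarios, which is the upper bound in (b).

\paragraph{Hard instances.} Put
\[
q=\lfloor\eps^{-1/3}\rfloor,\qquad r=\frac{9\eps}{\log q},\qquad\nu=\frac V{9r^2},\qquad s=\lceil16q^2\nu\rceil .
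\]
For small $\eps_0$ we have $\log q\ge24$ and $\nu\ge2$. A decision is $z=y/\sqrt{2s}$, where $y$ is an $s\times q$ matrix whose rows are probability vectors. This set has diameter $1$.

An instance is given by hidden labels $w\in\{1,\dots,q\}^s$. A scenario is the matrix $\xi_{ij}=c_i\mathbf 1\{j=w_i\}$, where the $c_i\in\{0,\nu\}$ are independent with mean $1$. It therefore reveals each label with probability $1/\nu$. For $u\in\Ucal=[0,2q]^{s\times q}$, let
\[
\ell_u(z,\xi)=r\Big[2\log\Big(1+\frac1s\sum_{i,j}u_{ij}\xi_{ij}\Big)-\frac1s\sum_{i,j}u_{ij}^2\Big(y_{ij}+\frac1q\Big)\Big].
\]
This is affine in $z$, with gradient of norm at most $4\sqrt2\,rq^{5/2}\le\eps q^3\le1$. So Assumption~\ref{as:convex} holds.

Fix $z$. In both $F$ and $\Fhat_N$, it is optimal to set $u_{ij}=0$ for $j\ne w_i$. Write $u_i=u_{iw_i}$ and $x_i=y_{iw_i}+1/q\in[1/q,2]$. Let $\av$ denote the average over $i$, with products and quotients taken coordinatewise. Put
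\[
S=\av(1/x)\ge\tfrac12,\qquad X=1+\av(cu),\qquad\text{so that}\qquad\ell_u=r\big[2\log X-\av(u^2x)\big].
\]
The variance of $X$ is at most $4q^2\nu/s\le1/4$, and this also holds conditionally on any one $c_i$. Since $X\ge1$, we have $\EE X/X\le1+|X-\EE X|$. It follows, both with and without such conditioning, that
\begin{equation}\label{eq:conc}
\EE\log X\ge\log\EE X-\tfrac12,\qquad\EE X^{-2}\le\tfrac94(\EE X)^{-2}\le\tfrac94(\EE X^{-1})^2 .
\end{equation}

\paragraph{The objective.} For any nonnegative vector $\bar c$, the Cauchy--Schwarz inequality gives
$(1+\av(\bar cu))^2\le(1+\av(u^2x))(1+\av(\bar c^2/x))$. As $\log(1+t)\le t$,
\begin{equation}\label{eq:cs}
2\log(1+\av(\bar cu))-\av(u^2x)\le\log(1+\av(\bar c^2/x)).
\end{equation}
Jensen's inequality and \eqref{eq:cs} with $\bar c=1$ bound $F$ from above. For a lower bound, take $u_i=1/(x_i\sqrt S)\le2q$. Then $\av(u^2x)=1$ and $\EE X=1+\sqrt S$, and we apply \eqref{eq:conc}. Together these give
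\begin{equation}\label{eq:F}
\log(1+S)-2\le F(z)/r\le\log(1+S).
\end{equation}
Choosing $y_{iw_i}=1$ for all $i$ shows that $F^*\le r\log2$.

\paragraph{The bias.} We show that $b_N\le3r\sqrt{\nu/N}=\sqrt{V/N}$ for every $N$.

First let $N\le\nu$, and let $\bar c$ be the batch average of $c$, so that $\EE\bar c_i^2\le1+\nu/N$. By concavity of the logarithm and \eqref{eq:cs},
\[
\EE\Fhat_N(z)\le r\log\big(1+(1+\nu/N)S\big).
\]
By \eqref{eq:F}, the bias at $z$ is at most $r(2+\log(1+\nu/N))\le3r\sqrt{\nu/N}$.

Now let $N>\nu$. Let $u^*$ maximize $L_u(z)$, let $X$ correspond to $u^*$, and put $Z_i=c_i/X$. The partial derivative of $L_u(z)$ in $u_i$ at $u^*$ is $\frac{2r}s(\EE Z_i-u_i^*x_i)$. Since $0<\EE Z_i\le1$, it would be positive if $u_i^*=0$ and negative if $u_i^*=2q$. So $u^*$ is interior, and $\EE Z_i=u_i^*x_i$. Let $\bar Z$ be the batch average of $Z$. Bounding each logarithm by its tangent at $u^*$ gives, for every $u$,
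\[
\frac1r\,\widehat\EE_N[\ell_u-\ell_{u^*}]\le2\av\big((\bar Z-\EE Z)(u-u^*)\big)-\av\big(x(u-u^*)^2\big)\le\av\big((\bar Z-\EE Z)^2/x\big).
\]
Hence the bias at $z$ is at most $\frac rN\av(\EE[Z^2]/x)$. We have $\EE Z_i=\EE[X^{-1}\mid c_i=\nu]$ and $\EE Z_i^2=\nu\,\EE[X^{-2}\mid c_i=\nu]$. So \eqref{eq:conc} gives $\EE Z_i^2\le\frac94\nu(\EE Z_i)^2$. Moreover,
\[
\av\big((\EE Z)^2/x\big)=\av(u^*\,\EE Z)=\EE\frac{X-1}X\le1 .
\]
The bias is therefore at most $\frac94r\nu/N\le3r\sqrt{\nu/N}$.

\paragraph{Unseen labels.} Draw $w$ uniformly, and give the algorithm $n\le\frac\nu4\log q$ scenarios. Each label stays unseen, independently, with probability
\[
\sigma=(1-1/\nu)^n\ge e^{-2n/\nu}\ge q^{-1/2}.
\]
Given the data and the output $\hat y$, the unseen labels are independent and uniform. At least half of the entries in each row of $\hat y$ are at most $2/q$. So the number of indices with $x_i\le3/q$ stochastically dominates a binomial variable with parameters $s$ and $\sigma/2$. As $s\sigma\ge16$, Chebyshev's inequality shows that this number is at least $s\sigma/4$ with probability at least $1/2$. On that event $S\ge\sigma q/12\ge\sqrt q/12$, and \eqref{eq:F} gives
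\[
F(\hat z)-F^*\ge r\big(\tfrac12\log q-\log24-2\big)\ge\tfrac r4\log q .
\]
For some $w$, the expected error is therefore at least $\frac r8\log q>\eps$. An $\eps$-solution thus requires
\[
n>\frac\nu4\log q=\frac{V\log^3q}{2916\,\eps^2}=\Omega\big(V\eps^{-2}\log^3(1/\eps)\big),
\]
which completes the proof of (b). \qed

\subsection{Proof for Corollary~\ref{cor:both}}

Take $N=\max\{\lceil128\eps^{-2}\rceil,N(1,\zeta)\}=\widetilde O_p(V\eps^{-\max\{2,p\}})$. Lemma~\ref{lem:inc} gives $b_N\le\zeta$, so Theorem~\ref{thm:samples}(a) applies, with $KN$ scenarios.

Subproblem $t$ is an instance of \eqref{eq:main} in which $\xi$ is uniform on batch $t$ and the losses are $\ell_u+\lambda_t\|z-z_{t-1}\|^2$. Since $\Fhat^t$ is $1$-Lipschitz, its minimizer lies within distance $1/\lambda_t$ of $z_{t-1}$, and we restrict $\Omega$ to that ball. There the losses are bounded by $2$ and have subgradients of norm at most $3$. The added term does not depend on $u$, so it leaves the entropy unchanged. Assumption~\ref{as:entropy} concerns all finite samples, so it holds for the empirical distribution too. After division by $3$, Theorem~\ref{thm:upper}(b) yields a $\zeta$-solution with $O_p(V\zeta^{-2-p})$ expected evaluations and no new scenarios. Summing over the $K$ subproblems gives the claim. \qed

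\end{document}
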